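# One Coordinate Is Enough: A Short Proof of Semi-Explicit MMD Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum mean discrepancy (MMD) compares two probability measures through their kernel mean embeddings. When one embedding is known in closed form, only the other distribution has to be sampled. Chamakh and Szabó proved that the resulting semi-explicit estimator obeys a tighter concentration bound than the classical one for two samples. We prove their theorem by an argument that varies a single sample point. It quotes no concentration result beyond Markov's inequality, and it needs no martingale, blocking or union bound. The same identity gives their extension to the unbounded exponential kernel, under weaker assumptions. We also derive their minimax lower bound in a few lines, with an explicit constant valid for every sample size.

## 1 INTRODUCTION

Kernels allow probability measures to be treated as points of a reproducing kernel Hilbert space (RKHS; Aronszajn, 1950; Smola et al., 2007). The distance between two such points is the maximum mean discrepancy (MMD). It is used in two-sample testing (Gretton et al., 2012), goodness-of-fit testing (Balasubramanian et al., 2021) and parametric estimation (Briol et al., 2019).

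In the last two tasks one of the distributions is a model, whose embedding can often be computed exactly. Chamakh and Szabó (2021) studied the estimator that uses this knowledge. Their main theorem is an exponential deviation bound for bounded kernels. They complement it with a polynomial bound and a minimax lower bound for the exponential kernel.

We know of two routes to the main theorem.

1. The original proof splits the error into two U-statistics, applies the U-statistic inequality of Hoeffding (1963) to each, and takes a union bound.
2. One can instead use the bounded differences inequality (McDiarmid, 1989), as Herbst et al. (2025, Appendix E) do for the two-sample estimator.

Each route quotes an inequality whose proof has two layers. The first is Hoeffding's lemma for one bounded variable. The second carries that lemma over to $N$ variables, through independent blocks or a martingale. We show that the second layer can be replaced by the symmetry of the sample.

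This paper makes three **contributions**.

1. We write the estimation error as an average of terms that are centered in their first argument (Lemma 1). The main theorem then follows from one covariance bound in one variable (Theorem 2).
2. We deduce the polynomial bound from the same identity and Hölder's inequality, for any kernel with the relevant moment (Theorem 3).
3. We prove the minimax bound without computing the MMD of the two hypotheses (Theorem 4).

Section 2 fixes the notation and Section 3 recalls the estimator. Section 4 states the results and relates them to earlier work. Complete proofs are in the supplement.

## 2 NOTATIONS

Here we define $[N]$, $\delta_x$, $m_{\mathbb P}$, $\|\cdot\|_p$, $\Phi$, $\mathcal H_k$, $\mathcal P_k$, $\mu_{\mathbb P}$ and $\mathrm{MMD}_k$.

We write $[N]=\{1,\dots,N\}$, $\delta_x$ for the point mass at $x$, and $m_{\mathbb P}$ for the mean of a distribution $\mathbb P$ on $\mathbb R$. For a real random variable $Y$, let $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The standard normal distribution function is $\Phi$.

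Let $k$ be a kernel on a measurable space $\mathcal X$. Its RKHS $\mathcal H_k$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $f(x)=\langle f,k(\cdot,x)\rangle$ for $f\in\mathcal H_k$. As usual, $x\mapsto k(\cdot,x)$ is assumed to be strongly measurable.

Let $\mathcal P_k$ be the set of probability measures $\mathbb P$ with $\mathbb E_{x\sim\mathbb P}\sqrt{k(x,x)}<\infty$. For $\mathbb P,\mathbb Q\in\mathcal P_k$, the mean embedding and the MMD are
$$
\mu_{\mathbb P}=\int k(\cdot,x)\,\mathrm d\mathbb P(x),\qquad \mathrm{MMD}_k(\mathbb P,\mathbb Q)=\|\mu_{\mathbb P}-\mu_{\mathbb Q}\|.
$$

## 3 MMD ESTIMATOR

Let $\mathbb P,\mathbb Q\in\mathcal P_k$, and let $x_1,\dots,x_N$ be i.i.d. from $\mathbb P$, with $N\ge2$. The semi-explicit estimator is
$$
\widehat{\mathrm{MMD}}^2_{k,e,U}=\frac1{N(N-1)}\sum_{i\ne j}k(x_i,x_j)+\|\mu_{\mathbb Q}\|^2-\frac2N\sum_{i\in[N]}\mu_{\mathbb Q}(x_i). \tag{1}
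$$
Its error is
$$
\Delta=\widehat{\mathrm{MMD}}^2_{k,e,U}-\mathrm{MMD}^2_k(\mathbb P,\mathbb Q).
$$
We write $\mathbb E_1$ for integration over $x_1\sim\mathbb P$ with all other variables held fixed.

## 4 RESULTS

Section 4.1 treats the upper bounds and Section 4.2 the lower bound. We first recall what is to be proved. Part (i) is the main theorem.

**Theorem 1 (Chamakh and Szabó, 2021, Theorems 2–4).** *Let $\mathcal X\subseteq\mathbb R$.*

*(i) If $A\le k\le B$, then for either sign and all $\varepsilon>0$,*
$$
\mathbb P^N(\pm\Delta>\varepsilon)\le e^{-\frac{\lfloor N/2\rfloor\varepsilon^2}{2(B-A)^2}}+e^{-\frac{N\varepsilon^2}{8(B-A)^2}}.
$$

*(ii) Let $k(x,y)=e^{bxy}$ on $\mathbb R$, with $b>0$. Suppose that $e^{\lambda x^2}$ is integrable under $\mathbb P$ and $\mathbb Q$ for every real $\lambda$. For each $p\ge2$ there is a constant $C$ such that $\mathbb P^N(\pm\Delta>\varepsilon)\le C\varepsilon^{-p}N^{-p/2}$ for all even $N$ and all $\varepsilon>0$.*

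*(iii) For the same kernel, with $a=\sqrt N(m_{\mathbb P}-m_{\mathbb Q})$ the scaled difference of the means, there is $c>0$ such that*
$$
\inf_T\sup_{\mathbb P,\mathbb Q\in\mathcal P_k}\mathbb P^N\!\left(|T-\mathrm{MMD}_k(\mathbb P,\mathbb Q)|\ge\frac c{\sqrt N}\right)\ge\max\left(\frac{e^{-a^2b/2}}4,\ \frac{1-\sqrt{a^2b/2}}2\right). \tag{2}
$$
*The infimum is over all estimators $T=T(x_1,\dots,x_N)$.*

In the original proof of (iii), $a>0$ is a fixed parameter describing a pair of Gaussian hypotheses.

### 4.1 Concentration of Semi-Explicit MMD

The factorization
$$
\|u-\mu_{\mathbb Q}\|^2-\|\mu_{\mathbb P}-\mu_{\mathbb Q}\|^2=\langle u-\mu_{\mathbb P},\,u+\mu_{\mathbb P}-2\mu_{\mathbb Q}\rangle
$$
suggests inserting a different sample point in each factor. Define
$$
g(x,y)=\big\langle k(\cdot,x)-\mu_{\mathbb P},\ k(\cdot,y)+\mu_{\mathbb P}-2\mu_{\mathbb Q}\big\rangle,\qquad G=g(x_1,x_2). \tag{3}
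$$

**Lemma 1 (Error identity).** *The error $\Delta$ is the average of $g(x_i,x_j)$ over the ordered pairs $i\neq j$. Moreover,*
$$
\mathbb E_1G=0\qquad\text{and}\qquad\mathbb E[\Delta f(\Delta)]=\mathbb E[Gf(\Delta)] \tag{4}
$$
*for every measurable $f$ such that $Gf(\Delta)$ is integrable.*

Thus $G$ is centered in $x_1$, while $x_1$ moves $\Delta$ by an amount of order $1/N$. Taking $f$ to be an exponential gives the main theorem.

**Theorem 2 (Semi-explicit MMD concentration, bounded kernel).** *Let $A\le k\le B$ with $A<B$. For either sign and all $\varepsilon>0$,*
$$
\mathbb P^N(\pm\Delta>\varepsilon)\le e^{-\frac{N\varepsilon^2}{8(B-A)^2}}.
$$

**Remarks:**

- **Strength.** The bound is the second term of Theorem 1(i) alone, so it implies that statement for every $N$ and $\varepsilon$. If $A=B$, then $\Delta=0$.

- **What is simpler.** The same inequality follows quickly if McDiarmid's theorem is taken as given, so our contribution is the proof rather than the bound. The table compares the arguments with their quoted inequalities unfolded. The analytic part of ours is the calculation that proves Hoeffding's lemma for a single variable (Boucheron et al., 2013, Lemma 2.2), with a covariance in place of a variance. The other routes need that lemma before their $N$-variable argument can start.

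| Proof | One-variable estimate | Passage to $N$ variables | Union bound |
|---|---|---|---|
| Chamakh and Szabó | Hoeffding's lemma, for two statistics | average over permutations, Jensen's inequality, product over independent blocks | yes |
| Bounded differences | Hoeffding's lemma, conditionally | Doob martingale, ranges of its increments, $N$ successive conditionings | no |
| This paper | one covariance bound | symmetry, as in (4) | no |

Taking $f$ to be a power handles unbounded kernels.

**Theorem 3 (Semi-explicit MMD concentration, unbounded kernel).** *Let $p\ge2$, and suppose that $\kappa=\big(\mathbb E_{x\sim\mathbb P}\,k(x,x)^{p/2}\big)^{1/p}$ is finite. Put $\gamma=4\kappa(\kappa+\|\mu_{\mathbb Q}\|)$. For all $N\ge2$ and $\varepsilon>0$,*
$$
\mathbb P^N(|\Delta|>\varepsilon)\le\left(\frac{8(p-1)\gamma^2}{N\varepsilon^2}\right)^{p/2}.
$$

**Remarks:**

- **Strength.** For the exponential kernel, $\kappa^p=\mathbb E_{x\sim\mathbb P}\,e^{pbx^2/2}$, so Theorem 1(ii) follows. For a given $p$, only this one moment of $\mathbb P$ is needed. The target may be any $\mathbb Q\in\mathcal P_k$, and $N$ may be odd.

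- **Dependence on $\mathbb Q$.** The original constant also depends on $\mathbb Q$, although its notation does not show this. The dependence cannot be removed. For $N=2$, $\mathbb P$ uniform on $\{0,1\}$ and $\mathbb Q=\delta_r$, the sample $(0,0)$ has probability $1/4$ and gives $\Delta=e^{br}-(3+e^b)/4$, which is unbounded in $r$.

The closest **earlier work** in method is Chatterjee (2007). From it we take the idea of turning an identity for $\mathbb E[\Delta f(\Delta)]$ into a differential inequality for the moment generating function, or into a moment bound by Hölder's inequality. Identities like (4) are the Stein couplings of Chen and Röllin (2010). An exchangeable-pair version for U-statistics appears in Austern and Mackey (2024, Section 4.1).

Chatterjee's Theorem 1.5(ii), applied with the worst-case ranges in our proof, gives $16$ in place of $8$ in the exponent. That is too weak for Theorem 1(i). We reach $8$ by combining (3) with an exponential change of measure in $x_1$ alone.

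### 4.2 Minimax Lower Bound

**Theorem 4 (Minimax lower bound, exponential kernel).** *Let $k(x,y)=e^{bxy}$ on $\mathbb R$ with $b>0$, and let $N\ge1$. Let $T$ be any estimator, which may depend on $\mathbb Q$.*

*(i) Let $a\ne0$, $c=|a|\sqrt b/2$, $m\in\mathbb R$ and $0<\sigma<1/\sqrt b$. Put $\mathbb P_0=\mathbb Q=\mathcal N(m,\sigma^2)$ and $\mathbb P_1=\mathcal N(m+a/\sqrt N,\sigma^2)$. Then*
$$
\max_{j\in\{0,1\}}\mathbb P_j^N\!\left(|T-\mathrm{MMD}_k(\mathbb P_j,\mathbb Q)|\ge\frac c{\sqrt N}\right)\ge\Phi\!\left(-\frac{|a|}{2\sigma}\right). \tag{5}
$$
*Consequently, (2) holds with this $c$.*

*(ii) For every $\mathbb Q\in\mathcal P_k$, $m\in\mathbb R$ and $s>0$,*
$$
\sup_{\mathbb P\in\mathcal P_k:\ m_{\mathbb P}=m}\mathbb P^N\big(|T-\mathrm{MMD}_k(\mathbb P,\mathbb Q)|\ge s\big)=1.
$$

**Remarks:**

- Part (i) keeps the Gaussian hypotheses of Chamakh and Szabó and the two-point method of Le Cam (1973). It replaces their exact MMD formula and its Taylor expansion by one term of the standard power series of the kernel. For related two-sample bounds, see Tolstikhin et al. (2016) on radial kernels and Cribeiro-Ramallo et al. (2026) on characteristic kernels over general spaces.

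- Part (ii) uses the contamination idea of Bahadur and Savage (1956). It gives (2) for every $c>0$ and every prescribed $a$, including $a=0$. It also shows that no rate holds uniformly over all of $\mathcal P_k$. Part (i) shows that the $1/\sqrt N$ obstruction is already present for two nearby Gaussians.

---

# Supplementary Material

## A PROOFS

Section A.1 proves Lemma 1 and Theorem 2, which together form the whole proof of the main theorem. Sections A.2 and A.3 prove Theorems 3 and 4.

### A.1 Proof of Concentration for Bounded Kernels

**Proof (Lemma 1; error identity).** Expanding (3) with the reproducing property gives
$$
g(x,y)=k(x,y)-2\mu_{\mathbb Q}(x)+\|\mu_{\mathbb Q}\|^2-\mathrm{MMD}_k^2(\mathbb P,\mathbb Q)+\big[\mu_{\mathbb P}(x)-\mu_{\mathbb P}(y)\big]. \tag{6}
$$
In the average over the ordered pairs $(x_i,x_j)$, the bracket cancels and the rest is $\Delta$.

The first factor in (3) has mean zero under $\mathbb P$, so $\mathbb E_1G=0$. Since $\Delta$ is symmetric in the i.i.d. sample, $\mathbb E[g(x_i,x_j)f(\Delta)]=\mathbb E[Gf(\Delta)]$ for all $i\ne j$. Averaging over the pairs gives (4). ∎

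**Proof (Theorem 2; bounded kernel).** Put $v=4(B-A)^2/N$ and fix $x_2,\dots,x_N$. By (6) and (1), up to additive terms not involving $x_1$, the variables $G$ and $\Delta$ equal
$$
k(x_1,x_2)+\mu_{\mathbb P}(x_1)-2\mu_{\mathbb Q}(x_1)\qquad\text{and}\qquad\frac2{N(N-1)}\sum_{j=2}^N\big[k(x_1,x_j)-\mu_{\mathbb Q}(x_1)\big].
$$
The functions $k$, $\mu_{\mathbb P}$ and $\mu_{\mathbb Q}$ take values in $[A,B]$. These two expressions are therefore at most $2(B-A)$ and $2(B-A)/N$ in absolute value. By the Cauchy–Schwarz inequality, $\operatorname{Cov}(G,\Delta)\le v$ under *any* distribution of $x_1$.

As $G$ and $\Delta$ are bounded, we may differentiate under the expectations below. Consider
$$
\rho(\lambda)=\frac{\mathbb E_1[Ge^{\lambda\Delta}]}{\mathbb E_1[e^{\lambda\Delta}]}.
$$
By the quotient rule, $\rho'(\lambda)$ is the covariance of $G$ and $\Delta$ when $x_1$ has the distribution proportional to $e^{\lambda\Delta}\,\mathrm d\mathbb P(x_1)$. Hence $\rho'\le v$. Since $\rho(0)=\mathbb E_1G=0$, we get $\rho(\lambda)\le v\lambda$ for $\lambda\ge0$.

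Now let $M(\lambda)=\mathbb Ee^{\lambda\Delta}$. For $\lambda\ge0$,
$$
M'(\lambda)=\mathbb E[\Delta e^{\lambda\Delta}]\overset{(a)}{=}\mathbb E[Ge^{\lambda\Delta}]\overset{(b)}{\le}v\lambda M(\lambda).
$$
Step (a) is (4). Step (b) is the bound $\mathbb E_1[Ge^{\lambda\Delta}]\le v\lambda\,\mathbb E_1[e^{\lambda\Delta}]$, integrated over $x_2,\dots,x_N$.

Since $M(0)=1$, it follows that $M(\lambda)\le e^{v\lambda^2/2}$. Markov's inequality with $\lambda=\varepsilon/v$ gives
$$
\mathbb P^N(\Delta>\varepsilon)\le e^{-\lambda\varepsilon}M(\lambda)\le e^{-\varepsilon^2/(2v)}=e^{-\frac{N\varepsilon^2}{8(B-A)^2}}.
$$
Replacing $(G,\Delta)$ by $(-G,-\Delta)$ gives the other tail. ∎

### A.2 Proof of Concentration for Unbounded Kernels

**Proof (Theorem 3; unbounded kernel).** We have $\|\mu_{\mathbb P}\|\le\mathbb E\sqrt{k(x_1,x_1)}\le\kappa$, so (3) gives
$$
|G|\le\Big(\sqrt{k(x_1,x_1)}+\kappa\Big)\Big(\sqrt{k(x_2,x_2)}+\kappa+2\|\mu_{\mathbb Q}\|\Big).
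$$
By independence, $\|G\|_p\le\gamma$. By Lemma 1, also $\|\Delta\|_p\le\gamma<\infty$.

Let $\Delta'$ be $\Delta$ with $x_1$ replaced by a fresh independent draw from $\mathbb P$. Only $2(N-1)$ of the $N(N-1)$ terms $g(x_i,x_j)$ change, each by at most $2\gamma$ in $L^p$. Hence $\|\Delta-\Delta'\|_p\le4\gamma/N$. With $f(t)=t|t|^{p-2}$,
$$
\begin{aligned}
\|\Delta\|_p^p&\overset{(a)}{=}\mathbb E\big[G\,(f(\Delta)-f(\Delta'))\big]\\
&\overset{(b)}{\le}(p-1)\,\mathbb E\big[|G|\,|\Delta-\Delta'|\,(|\Delta|^{p-2}+|\Delta'|^{p-2})\big]\\
&\overset{(c)}{\le}\frac{8(p-1)\gamma^2}{N}\,\|\Delta\|_p^{p-2}.
\end{aligned}
$$
Step (a) uses (4) and $\mathbb E[Gf(\Delta')]=0$, which holds because $\Delta'$ does not involve $x_1$. Both products are integrable by Hölder's inequality. Step (b) is the mean value theorem. Step (c) is Hölder's inequality with exponents $p$, $p$ and $p/(p-2)$, together with $\|\Delta'\|_p=\|\Delta\|_p$. For $p=2$, zeroth powers are read as $1$ and (c) is the Cauchy–Schwarz inequality.

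Thus $\|\Delta\|_p^2\le8(p-1)\gamma^2/N$. Markov's inequality for $|\Delta|^p$ completes the proof. ∎

### A.3 Proof of the Minimax Lower Bound

**Proof (Theorem 4(i); Gaussian hypotheses).** For any $\mathbb P,\mathbb Q\in\mathcal P_k$,
$$
\begin{aligned}
\mathrm{MMD}_k^2(\mathbb P,\mathbb Q)&=\iint e^{bxy}\,\mathrm d(\mathbb P-\mathbb Q)(x)\,\mathrm d(\mathbb P-\mathbb Q)(y)\\
&\overset{(a)}{=}\sum_{n\ge0}\frac{b^n}{n!}\left(\int x^n\,\mathrm d(\mathbb P-\mathbb Q)(x)\right)^2\overset{(b)}{\ge} b\,(m_{\mathbb P}-m_{\mathbb Q})^2.
\end{aligned}
$$
In (a), termwise integration is justified by $e^{b|xy|}\le e^{bx^2/2}e^{by^2/2}$. In (b), we keep the term $n=1$.

Both Gaussians belong to $\mathcal P_k$, since $\sigma^2<1/b$. Therefore $\mathrm{MMD}_k(\mathbb P_1,\mathbb Q)\ge2c/\sqrt N$, whereas $\mathrm{MMD}_k(\mathbb P_0,\mathbb Q)=0$. On every sample, $T$ is at distance at least $c/\sqrt N$ from one of these two values.

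Let $q_j$ be the density of $\mathbb P_j^N$. The two probabilities in (5) then sum to at least
$$
\int_{\mathbb R^N}\min(q_0,q_1)=2\Phi\!\left(-\frac{|a|}{2\sigma}\right).
$$
The equality follows by cutting $\mathbb R^N$ along the hyperplane that bisects the two centers, which are at distance $|a|$. This proves (5).

Letting $\sigma\uparrow1/\sqrt b$ shows that the left side of (2) is at least $\Phi(-c)$. The standard normal density is at most $1/\sqrt{2\pi}$, and $(u+c)^2/2\le u^2+c^2$. Hence
$$
\Phi(-c)\ge\frac12-\frac c{\sqrt{2\pi}},\qquad\Phi(-c)=\int_0^\infty\frac{e^{-(u+c)^2/2}}{\sqrt{2\pi}}\,\mathrm du\ge\frac{e^{-c^2}}{\sqrt8}.
$$
These bounds dominate the two terms on the right of (2), which equal $\frac12-\frac c{\sqrt2}$ and $\frac14e^{-2c^2}$. ∎

**Proof (Theorem 4(ii); the whole class).** For $0<\eta<1/2$ and $r>0$, take
$$
\mathbb P=(1-2\eta)\delta_m+\eta\,\delta_{m-r}+\eta\,\delta_{m+r}.
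$$
This distribution lies in $\mathcal P_k$ and has mean $m$. Since $k>0$, we have $\|\mu_{\mathbb P}\|^2\ge\eta^2e^{b(m+r)^2}$. Hence $\mathrm{MMD}_k(\mathbb P,\mathbb Q)\to\infty$ as $r\to\infty$.

With probability $(1-2\eta)^N$ the sample is $(m,\dots,m)$, and $T(m,\dots,m)$ does not depend on $r$. For large $r$, the error on this event is at least $s$. The supremum is therefore at least $(1-2\eta)^N$, and we let $\eta\downarrow0$. ∎
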